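# A short proof of the continuous Choo–Siow theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much analysis is needed to solve a marriage market with continuous attributes and logit heterogeneity? This paper gives an elementary proof of the equilibrium theorem of Dupuy and Galichon (2014), including the existence of the Schrödinger potentials, which they take from the literature. The joint utility may be any real measurable function satisfying one finiteness condition. The condition is necessary for the potentials to exist, and it holds whenever the joint utility is bounded above on bounded sets. Social gains are compared whenever they are defined. The proof uses neither duality theory nor compactness.

## 1. Introduction

Since Becker (1973), economists have studied marriage as an assignment market with transferable utility. Choo and Siow (2006) made this model estimable by adding logit shocks to a market with finitely many types, and Galichon and Salanié (2022) characterized the resulting equilibrium by an entropy-penalized assignment problem. Theorem 1 of Dupuy and Galichon (2014) carries this characterization over to continuous attributes, and their estimation method rests on it. It says that the equilibrium matching maximizes a social gain, that its density is $\exp((\Phi-a-b)/\sigma)$ for essentially unique potentials $a$ and $b$, and that these potentials determine how spouses divide their joint utility $\Phi$.

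Their proof invokes the duality theorem of Gretsky, Ostroy and Zame (1992), exchanges an infimum and a supremum over function spaces, and computes two convex conjugates by first-order conditions. For the hardest point, the existence of the potentials, they refer to Rüschendorf and Thomsen (1993).

That point has a long history. For bounded $\Phi$ a contraction argument is available (see Chen, Georgiou and Pavon, 2016), but this leaves out the bilinear utility with Gaussian attributes. For unbounded $\Phi$, the main routes are the following.

- The entropy route assumes that some matching has finite relative entropy, finds a minimizer, and then proves that its density factorizes (Csiszár, 1975; Rüschendorf and Thomsen, 1993; Nutz, 2021).
- The dual route, which Brannan and Gerolin (2027) carry out for integrable costs with an integrable separable lower bound, goes through a priori estimates, localization and weak compactness.
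- Ghosal, Nutz and Bernton (2022, Corollary 2.6) remove the entropy condition for continuous kernels, by discretization, weak limits and differentiation of measures.
- Fortet (1940) uses a truncated monotone iteration, revisited by Essid and Pavon (2019) and Léonard (2019). Extra boundedness, integrability or domination hypotheses are needed to keep the limit from degenerating.

The last route is the closest to ours. We simplify the proof in three respects.

First, we construct the potentials in about a page, using Tonelli's theorem and monotone and dominated convergence. The truncation, the balance of total masses and the final alternative come from Fortet, as presented by Léonard. We add two devices: each row of the kernel is divided by its *median*, and *both* sides of the market are truncated. Together they make the extra hypotheses, and the estimates that use them, unnecessary. We do not know of an earlier existence theorem for positive measurable kernels under the necessary and sufficient condition obtained here.

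Second, we write down one equilibrium explicitly and compare every other equilibrium with it. This replaces the duality theorem, the minimax exchange and the conjugates. It also gives the uniqueness of the potentials.

Third, the maximization of the social gain comes last, as a consequence of $\log s\le s-1$ and a standard truncation.

Section 2 presents the model and the theorem. Section 3 states the scaling result behind the potentials, and Section 4 concludes. Appendix A treats individual choices, and Appendix B contains the proofs of both theorems.

## 2. The continuous Choo–Siow market

### 2.1. Attributes and matchings

Men have attributes $x\in\mathbb R^{d_x}$, with distribution $P$ and density $f$. Women have attributes $y\in\mathbb R^{d_y}$, with distribution $Q$ and density $g$. Attributes that nobody has play no role, so we work on $\mathcal X=\{f>0\}$ and $\mathcal Y=\{g>0\}$. Let $\mathcal M(P,Q)$ be the set of probability densities on $\mathcal X\times\mathcal Y$ with marginals $f$ and $g$. Densities and potentials that agree almost everywhere are identified.

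Fix $\sigma>0$ and a measurable joint utility $\Phi:\mathcal X\times\mathcal Y\to\mathbb R$. The *social gain* of $\gamma\in\mathcal M(P,Q)$ is
$$
\mathcal W(\gamma)=\iint(\Phi-\sigma\log\gamma)\,\gamma\,dx\,dy .
$$
It is *defined*, with a value in $[-\infty,+\infty]$, if the positive or the negative part of the integrand is integrable. It equals $\iint\Phi\gamma-\sigma\iint\gamma\log\gamma$ whenever that difference makes sense.

Dupuy and Galichon leave the conditions on $\Phi$ implicit. We use only the following one.

**Assumption A.** There is a measurable $b_0:\mathcal Y\to\mathbb R$ such that
$$
\int_{\mathcal Y}\exp\frac{\Phi(x,y)-b_0(y)}{\sigma}\,dy<\infty\quad\text{for almost every }x\in\mathcal X.
$$

### 2.2. Heterogeneity and equilibrium

A man $m$ is described by attributes $x_m\sim P$ and an independent Poisson process $\{(y^m_k,\varepsilon^m_k)\}$ on $\mathcal Y\times\mathbb R$ with intensity $dy\,e^{-\varepsilon}d\varepsilon$. Its points are the attributes of his acquaintances and his sympathy shocks for them. The $y_k^m$ are almost surely distinct. Set $\varepsilon_m(y)=\varepsilon_k^m$ if $y=y_k^m$, and $\varepsilon_m(y)=-\infty$ if there is no such $k$.

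A woman $w$ is described in the same way by $y_w\sim Q$ and a Poisson process $\{(x^w_l,\eta^w_l)\}$ with intensity $dx\,e^{-\eta}d\eta$, which defines $\eta_w(x)$. The pair $(m,w)$ generates
$$
\tilde\Phi(m,w)=\Phi(x_m,y_w)+\tfrac\sigma2\varepsilon_m(y_w)+\tfrac\sigma2\eta_w(x_m).
$$
This is the market from which the original proof starts (Dupuy and Galichon, 2014, Appendix B.1).

A *pairing* is a joint distribution of $(m,w)$ whose marginals are the two populations. An *equilibrium* consists of a pairing $\mu$ and real measurable payoffs $u(m)$, $v(w)$ such that
$$
u(m)+v(w)\ge\tilde\Phi(m,w) \tag{2.1}
$$
for all $m$ outside a null set of men and all $w$ outside a null set of women, with equality $\mu$-almost surely. In particular, (2.1) holds almost surely under *every* pairing. The *equilibrium matching* is the distribution of $(x_m,y_w)$ under $\mu$.

**Theorem 1.** *Under Assumption A an equilibrium exists. All equilibria have the same matching, which has a density $\pi\in\mathcal M(P,Q)$, and the following statements hold.*

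*(i) The matching $\pi$ maximizes the social gain: for $\gamma\in\mathcal M(P,Q)$, one has $\mathcal W(\gamma)\le\mathcal W(\pi)$ whenever both sides are defined. The inequality is strict if, in addition, $\gamma\neq\pi$ and $\mathcal W(\pi)$ is finite.*

*(ii) There are real measurable potentials $a$ and $b$ such that*
$$
\pi(x,y)=\exp\frac{\Phi(x,y)-a(x)-b(y)}{\sigma}. \tag{2.2}
$$
*The requirement that the right side belong to $\mathcal M(P,Q)$ determines them up to the change $(a,b)\mapsto(a+c,b-c)$, $c\in\mathbb R$.*

*(iii) Put*
$$
U(x,y)=\frac{\Phi(x,y)+a(x)-b(y)}2,\qquad V(x,y)=\frac{\Phi(x,y)-a(x)+b(y)}2. \tag{2.3}
$$
*For each equilibrium $(\mu,u,v)$, the constant in (ii) can be chosen so that $\mu$-almost every couple satisfies $y_w=y^m_{k^*}$ and $x_m=x^w_{l^*}$ for some $k^*$ and $l^*$, and*
$$
\begin{aligned}
u(m)&=U(x_m,y^m_{k^*})+\tfrac\sigma2\varepsilon^m_{k^*}=\max_k\big\{U(x_m,y^m_k)+\tfrac\sigma2\varepsilon^m_k\big\},\\
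v(w)&=V(x^w_{l^*},y_w)+\tfrac\sigma2\eta^w_{l^*}=\max_l\big\{V(x^w_l,y_w)+\tfrac\sigma2\eta^w_l\big\}.
\end{aligned}
$$

The proviso in part (i) asks only that the quantities being compared have a meaning. It is automatic when $\Phi(x,y)=x'Ay$ and the attributes have finite second moments. Indeed, if $\phi$ is the standard Gaussian density on $\mathbb R^{d_x+d_y}$, then $\Phi-\sigma\log\gamma\le\Phi-\sigma\log\phi+\sigma\phi/\gamma$, and the right side is $\gamma$-integrable.

Part (ii) implies Assumption A, with $b_0=b$. The assumption therefore excludes no case in which the conclusions of the original theorem are true.

**Example 1.** Suppose $\Phi$ is bounded above on bounded sets, as is every continuous function on $\mathbb R^{d_x+d_y}$. Let $\varphi(\rho)$ be a finite, nonnegative, nondecreasing upper bound for $\Phi$ on $\{|x|,|y|\le\rho\}$. Then $\Phi(x,y)\le\varphi(|x|)+\varphi(|y|)$, so Assumption A holds with $b_0(y)=\varphi(|y|)-\sigma\log g(y)$. No moments are needed.

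**Example 2.** Assumption A can fail. Let $P$ and $Q$ be uniform on $[-1,1]$, and let $\Phi=-\sigma\log|x-y|$ off the diagonal. Any $b_0$ is bounded on some set $B$ of positive measure, and $\int_B|x-y|^{-1}dy=\infty$ at every density point $x$ of $B$. This market has no potentials.

## 3. Constructing the potentials

For a positive kernel $K$ and nonnegative functions $\alpha$ and $\beta$, write
$$
K\beta(x)=\int K(x,y)\beta(y)\,dQ(y),\qquad K^*\alpha(y)=\int K(x,y)\alpha(x)\,dP(x).
$$

**Theorem 2.** *Let $(\mathcal X,P)$ and $(\mathcal Y,Q)$ be arbitrary probability spaces. Let $K:\mathcal X\times\mathcal Y\to(0,\infty)$ be measurable, with $K1<\infty$ almost everywhere. Then there are measurable functions $\alpha$ and $\beta$, with values in $(0,\infty)$, such that*
$$
\alpha\,K\beta=1\quad P\text{-a.e.},\qquad \beta\,K^*\alpha=1\quad Q\text{-a.e.} \tag{3.1}
$$

The proof has an economic reading. If couples form with density $\alpha(x)K(x,y)\beta(y)$ relative to $P\otimes Q$, then $\alpha K\beta$ and $\beta K^*\alpha$ are the fractions of each type who marry. Caps $\alpha\le1$ and $\beta\le t$ act as reservation utilities, since a type at its cap may remain partly single. The capped market is solved by a monotone iteration, and we then let $t$ grow.

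Either all women marry in the limit, or $\beta$ tends to infinity. In the second case, normalizing the rows of $K$ by their medians ensures that all men already marry at some finite $t$. The two populations have equal mass, so in either case we have found a market without singles.

## 4. Summary and discussion

Under Assumption A, which is necessary, the theorem of Dupuy and Galichon follows from a scaling problem and a direct verification. Beyond elementary integration and probability, the only inputs are the textbook properties of Poisson processes listed in Appendix A. Neither the payoffs nor the potentials need to be integrable, so the equilibrium is determined even when the social gain is infinite. The argument does use that $\Phi$ is real-valued, as in the original model, and we make no claim about markets with forbidden pairs of types.

## Appendix A. Ranking the acquaintances

We use the following standard facts (Kingman, 1993).

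- The law of a Poisson process is determined by its intensity. Its image under a bimeasurable bijection is Poisson with the image intensity.
- Attaching i.i.d. marks with law $\nu$ to an independent Poisson process with intensity $\lambda$ gives a Poisson process with intensity $\nu\otimes\lambda$.
- The partial sums of i.i.d. standard exponential variables $e_1,e_2,\dots$ form a unit-rate Poisson process on $(0,\infty)$.

The next lemma is the continuous logit formula of Cosslett (1988) and Dagsvik (1994). Its ranked form is also known; see for instance Maddison, Tarlow and Minka (2014).

**Lemma 1.** *Let $p$ be a positive probability density on $\mathcal Y$, let $\{(y_k,\varepsilon_k)\}$ be Poisson with intensity $dy\,e^{-\varepsilon}d\varepsilon$, and put $z_k=\varepsilon_k+\log p(y_k)$. Almost surely the points can be numbered so that $z_1>z_2>\cdots$. The $y_k$ are then i.i.d. with density $p$ and independent of $(z_k)$. The law of $(z_k)$ does not depend on $p$, and $\Pr(z_1-z_2<\delta)>0$ for all $\delta>0$.*

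*Proof.* The points $(y_k,z_k)$ are Poisson with intensity $p(y)dy\,e^{-z}dz$. A process with this intensity is obtained by attaching independent marks with density $p$ to the points $z_k=-\log(e_1+\dots+e_k)$. In this representation $z_1-z_2=\log(1+e_2/e_1)$, and all the claims follow. ∎

## Appendix B. Proofs

### B.1. Proof of Theorem 1

Step 1 builds an equilibrium from Theorem 2, which is proved independently in B.2. Steps 2 and 3 show that every equilibrium has the same matching and, up to a constant, the same payoffs. Step 4 treats the social gain.

**Step 1. An explicit equilibrium.** By Assumption A, Theorem 2 applies to $K=e^{(\Phi-b_0)/\sigma}/g$. The density $f(x)\alpha(x)K(x,y)\beta(y)g(y)$ belongs to $\mathcal M(P,Q)$ and has the form (2.2), with $a=-\sigma\log(\alpha f)$ and $b=b_0-\sigma\log\beta$.

Now let $(a,b)$ be *any* pair for which the density $\pi$ given by (2.2) belongs to $\mathcal M(P,Q)$, and define $U$ and $V$ by (2.3). Then $U+V=\Phi$ and $U=a+\frac\sigma2\log\pi$. For a man with attributes $x$,
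$$
U(x,y_k)+\tfrac\sigma2\varepsilon_k=a(x)+\tfrac\sigma2\log f(x)+\tfrac\sigma2z_k,\qquad z_k=\varepsilon_k+\log\pi(y_k\mid x).
$$
Number his acquaintances from best to worst, as in Lemma 1. Given $x$, the $y_k$ are i.i.d. with density $\pi(\cdot\mid x)$, and $(z_k)$ is independent of $(x,y_1,y_2,\dots)$. Do the same for women.

Let $u_0(m)$ and $v_0(w)$ be the two maxima in (iii). By definition,
$$
u_0(m)\ge U(x_m,y_w)+\tfrac\sigma2\varepsilon_m(y_w),\qquad v_0(w)\ge V(x_m,y_w)+\tfrac\sigma2\eta_w(x_m).
$$
Adding these gives
$$
u_0(m)+v_0(w)\ge\tilde\Phi(m,w),\quad\text{with equality iff } y_w=y^m_1\text{ and }x_m=x^w_1. \tag{B.1}
$$

For $j=1,2$, define $\mu_j$ as follows. Draw $(x,y)$ from $\pi$. Give the man attributes $x$ and set $y^m_j=y$. Give the woman attributes $y$ and set $x^w_1=x$. Draw their remaining acquaintances' attributes and their two $z$-sequences independently, with the laws just described. Each spouse then has the population law, so $\mu_j$ is a pairing. By (B.1), $(\mu_1,u_0,v_0)$ is an equilibrium.

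**Step 2. The matching and the potentials are unique.** We use the comparison of stable outcomes familiar from Shapley and Shubik (1972), with a bounded transformation in place of integrability. Let $(\mu,u,v)$ be any equilibrium, and put
$$
r(m)=u(m)-u_0(m),\qquad s(w)=v_0(w)-v(w).
$$
Under $\mu_1$ we have $u+v\ge\tilde\Phi=u_0+v_0$, so $r\ge s$ almost surely. Under $\mu$ we have $u+v=\tilde\Phi\le u_0+v_0$, so $r\le s$ almost surely. But $\arctan r(m)-\arctan s(w)$ has the same expectation under every pairing. That expectation must be zero, and therefore
$$
r(m)=s(w)\quad\text{almost surely under both }\mu\text{ and }\mu_1. \tag{B.2}
$$

Thus (B.1) is an equality $\mu$-almost surely, which means that $y_w=y_1^m$ and $x_m=x_1^w$. In particular $(x_m,y_w)=(x_m,y^m_1)$ has density $\pi$.

Since $(a,b)$ was arbitrary, any other admissible pair $(a',b')$ gives the same density. Hence $a'(x)-a(x)=b(y)-b'(y)$ almost everywhere, and by Fubini's theorem both sides equal a constant. This proves (ii).

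**Step 3. The payoffs are unique up to a constant.** Under $\mu_1$, the variables $r(m)$ and $s(w)$ are conditionally independent given $(x,y)$, and they are equal by (B.2). Independent variables that are almost surely equal are constant. So there is a measurable $h$ such that
$$
r(m)=h(x_m,y^m_1),\qquad s(w)=h(x_1^w,y_w)
$$
for almost every man and almost every woman.

Under $\mu_2$ the man has his second choice and the woman her first, so $u_0+v_0-\tilde\Phi=\frac\sigma2(z_1^m-z_2^m)$. Inequality (2.1) becomes
$$
h(x_m,y^m_2)-h(x_m,y^m_1)\le\tfrac\sigma2(z^m_1-z^m_2)\quad\text{almost surely.}
$$
The right side is independent of the left, and lies below any given $\delta>0$ with positive probability. The left side is therefore almost surely nonpositive. Since $y_1^m$ and $y_2^m$ are i.i.d. given $x_m$, it is almost surely zero.

As $\pi>0$, it follows that $h$ is almost everywhere a function of $x$ alone. Exchanging the roles of men and women shows that it is also a function of $y$ alone, hence a constant $c$. So $u=u_0+c$ and $v=v_0-c$. Replacing $(a,b)$ by $(a+c,b-c)$ turns $(U,V)$ into $(U+c,V-c)$, and (iii) holds with $k^*=l^*=1$.

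**Step 4. The social gain.** We first recall why $\iint(a+b)\gamma$ takes the same value at all $\gamma\in\mathcal M(P,Q)$ for which it is defined (see Beiglböck and Schachermayer, 2011). Let $a_n$ and $b_n$ be $a$ and $b$ clipped to $[-n,n]$. Then $a_n+b_n$ is the signed length of the part of the interval from $-b$ to $a$ that lies in $[-n,n]$. Hence $(a_n+b_n)^\pm\uparrow(a+b)^\pm$, and
$$
\iint(a+b)\gamma=\lim_n\Big(\int a_n\,dP+\int b_n\,dQ\Big). \tag{B.3}
$$

Suppose that $\mathcal W(\gamma)$ and $\mathcal W(\pi)=\iint(a+b)\pi$ are defined. We may assume $\mathcal W(\gamma)>-\infty$. On $\{\gamma>0\}$,
$$
\Phi-\sigma\log\gamma=a+b+\sigma\log\frac\pi\gamma\le a+b+\sigma\Big(\frac\pi\gamma-1\Big). \tag{B.4}
$$
The last term is $\gamma$-integrable with nonpositive integral. So $(a+b)^-$ is $\gamma$-integrable, and (B.3) gives
$$
\mathcal W(\gamma)\le\iint(a+b)\gamma=\iint(a+b)\pi=\mathcal W(\pi).
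$$
If the two ends are equal and finite, then (B.4) is an equality $\gamma$-almost everywhere. Thus $\pi=\gamma$ on $\{\gamma>0\}$, and hence almost everywhere, since both have mass one. This proves (i). ∎

### B.2. Proof of Theorem 2

We use the conventions $1/0=\infty$, $1/\infty=0$ and $0\cdot\infty=0$. By Tonelli's theorem, for all nonnegative measurable $\alpha$ and $\beta$,
$$
\int\alpha\,K\beta\,dP=\int\beta\,K^*\alpha\,dQ. \tag{B.5}
$$
It therefore suffices to find a pair for which *one product in (3.1) equals $1$ and the other is at most $1$*, almost everywhere. Both products then equal $1$, which also makes $\alpha$ and $\beta$ positive and finite almost everywhere.

Discard a null set so that $K1<\infty$ everywhere. Let $q(x)\in(0,\infty)$ be the largest $\lambda$ such that $Q\{y:K(x,y)\ge\lambda\}\ge\frac12$. This median is measurable, because $q(x)\ge\lambda$ is equivalent to that inequality. A positive factor depending only on $x$ can be absorbed into $\alpha$, so we may replace $K$ by $K/q$ and assume
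$$
Q\{y:K(x,y)\ge1\}\ge\tfrac12\quad\text{for every }x. \tag{B.6}
$$

**Step 1. The capped market.** Fix an integer $t\ge1$ and define
$$
\beta^0=t,\qquad \alpha^n=\min\Big(1,\frac1{K\beta^n}\Big),\qquad \beta^{n+1}=\min\Big(t,\frac1{K^*\alpha^n}\Big).
$$
Both updates reverse order, and $\beta^1\le\beta^0$. So $\beta^n$ decreases to a limit $\beta_t$, and $\alpha^n$ increases to a limit $\alpha_t$. Dominated convergence applies to $K\beta^n$, since $K1<\infty$, and monotone convergence applies to $K^*\alpha^n$. They give
$$
\alpha_t=\min\Big(1,\frac1{K\beta_t}\Big),\qquad\beta_t=\min\Big(t,\frac1{K^*\alpha_t}\Big). \tag{B.7}
$$

We check that $K^*\alpha_t<\infty$ almost everywhere. By (B.5), $\int\beta^nK^*\alpha^n\,dQ\le1$. By induction on $n$, it follows that $\beta^n>0$ and $K^*\alpha^n<\infty$ almost everywhere. Consequently
$$
\int\min(1,tK^*\alpha^n)\,dQ=\int\beta^{n+1}K^*\alpha^n\,dQ=\int\alpha^nK\beta^{n+1}\,dP.
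$$
All three integrands are at most $1$. Letting $n\to\infty$ at both ends and using (B.5), we obtain
$$
\int\min(1,tK^*\alpha_t)\,dQ=\int\beta_t\,K^*\alpha_t\,dQ .
$$
By (B.7), these two integrands agree where $K^*\alpha_t<\infty$. Where $K^*\alpha_t=\infty$ they equal $1$ and $0$ respectively, so that set is null.

**Step 2. Raising the cap.** By induction on $n$, each $\beta^n$ is nondecreasing in $t$ and each $\alpha^n$ is nonincreasing in $t$. Thus $\beta_t\uparrow\beta$ and $\alpha_t\downarrow\alpha$ as $t\to\infty$. Pass to the limit in (B.7), by monotone convergence for $K\beta_t$ and by dominated convergence for $K^*\alpha_t$, which applies because $K^*\alpha_1<\infty$ almost everywhere. This gives
$$
\alpha=\min\Big(1,\frac1{K\beta}\Big),\qquad\beta=\frac1{K^*\alpha}\quad\text{almost everywhere.}
$$

If $\alpha$ is not almost everywhere zero, then $0<K^*\alpha<\infty$ almost everywhere. Hence $\beta K^*\alpha=1$ and $\alpha K\beta\le1$, and $(\alpha,\beta)$ is the required pair.

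Otherwise $\beta=\infty$ almost everywhere, so $Q\{\beta_t\ge4\}\ge\frac34$ for some finite $t$. By (B.6), for every $x$ the set of $y$ with both $\beta_t(y)\ge4$ and $K(x,y)\ge1$ has measure at least $\frac14$. Therefore $1\le K\beta_t<\infty$ everywhere. Now (B.7) gives $\alpha_tK\beta_t=1$ and $\beta_tK^*\alpha_t\le1$, and $(\alpha_t,\beta_t)$ is the required pair. ∎
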